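# Supercube Sampling with Overlapping Groups at the Latin Hypercube Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Latin hypercube sampling (LHS) has variance at most $\sigma^2/(n-1)$ for every square integrable integrand, even with infinitely many inputs. Latin supercube sampling (LSS) also removes interactions, but only inside disjoint groups of inputs. This paper shows that the groups may overlap while the LHS bound is kept exactly.

Suppose that each group meets at most $\Delta$ groups and that $n$ is a power of two. One may prescribe up to $c_\Delta n$ Walsh functions in every group, and some randomized digital net integrates them all exactly while obeying the LHS bound. For groups of at most $s$ inputs, smooth within-group terms then contribute variance $O(n^{-3}(\log n)^{2(s-1)})$, uniformly in the dimension.

Lower bounds for randomized linear rules show that this rate is the best that the LHS bound permits, and that the bound cannot be lowered once infinitely many Walsh functions are integrated exactly. For groups of bounded size, bounded overlap is also necessary. The construction is an existence result, and $c_\Delta$ is small.

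## 1 Introduction

We wish to estimate

$$I=\int_{[0,1)^d}f(X)\,dX,\qquad 1\le d\le\infty,$$

from $n$ function values. The integrand has finite variance $\sigma^2$, and ANOVA terms $f_u$ with variances $\sigma_u^2$.

Owen [1] proves that in any dimension, finite or not,

$$V_{\rm LHS}(\hat I)\le \frac{\sigma^2}{n-1}.\tag{1}$$

Thus LHS removes the main effects at a worst case cost of one observation. The same paper introduces LSS. It partitions the inputs into groups $\mathcal A_r$, and removes from the leading variance term every $\sigma_u^2$ with $u$ inside a group. Interactions that cross a group boundary remain at the Monte Carlo rate. The worst case of LSS is at least as bad as that of the point sets used within its groups.

We ask which families of groups, disjoint or not, can be removed by a method that still obeys (1). Say that the groups have *overlap at most $\Delta$* if each meets at most $\Delta$ groups, counting itself. Let $\mathcal U$ consist of the nonempty sets contained in some group. For groups of size at most $s$ and overlap at most $\Delta$, and for $n=2^m$, we obtain an unbiased equal weight rule that satisfies (1) for every $f$. It also satisfies

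$$V(\hat I)\le\frac1{n-1}\left(\sum_{u\notin\mathcal U}\sigma_u^2+C_{s,\Delta}\frac{(\log n)^{2(s-1)}}{n^2}\sum_{u\in\mathcal U}\|\partial^uf_u\|_2^2\right)\tag{2}$$

whenever the indicated weak derivatives are square integrable. Here $\partial^u$ differentiates once in each variable of $u$.

### 1.1 Examples of overlapping groups

In a simulation that evolves through time, inputs used close together tend to interact. The natural groups are the windows $\{j,\dots,j+s-1\}$, which have $\Delta=2s-1$. For instance, take

$$f(X)=(d-1)^{-1/2}\sum_{j<d}(X^j-\tfrac12)(X^{j+1}-\tfrac12).$$

For large $d$, LSS with groups of size $s$ leaves a fraction of about $1/s$ or more of the variance at the Monte Carlo rate. With windows of length two, (2) gives $O(n^{-3}(\log n)^2)$ uniformly in $d$.

For particle transport, Section 8.2 of [1] offers a choice. One may group the inputs of a single collision, or group one kind of input over several successive collisions. The union of these two groupings has bounded overlap, so both can be used at once.

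### 1.2 Outline of this article

#### 1.2.1 Background and survey

Section 2 sets out Walsh functions, gains and digital nets. Section 3 describes what earlier methods achieve.

#### 1.2.2 New results

Section 4 introduces nets drawn from a penalized distribution. Section 5 chooses the penalties and bounds the resulting gains. Section 6 passes to infinitely many digits and variables. It contains the main result, Theorem 1, and the bound (2), which is Theorem 2.

Section 7 gives lower bounds. In particular, Theorem 3 characterizes the families of groups of bounded size that can be removed under (1). Section 8 has conclusions.

## 2 Walsh functions, gains and digital nets

An *$n$ point rule* is an estimate $\hat I(f)=\sum_{i=1}^nw_if(X_i)$ whose random points and real weights do not depend on $f$, with $\sum_iw_i=1$. Its *gain* on $f$ and its *worst case gain* are

$$\gamma(f)=\frac{nE(\hat I(f)-I)^2}{\sigma^2},\qquad \Gamma=\sup_{0<\sigma^2<\infty}\gamma(f).$$

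Inequality (1) says that $\Gamma\le n/(n-1)$.

Let $x_{ja}$ be binary digit $a$ of $X^j$. Let $\mathcal V$ be the space of finitely supported vectors $k=(k_{ja})$ over $\mathbb F_2$, with standard basis $e_{ja}$. The Walsh functions

$$\mathrm{wal}_k(X)=(-1)^{\sum k_{ja}x_{ja}},\qquad k\in\mathcal V,$$

form an orthonormal basis of $L^2$, and $\hat f(k)$ denotes a coefficient in it. The term $f_u$ collects those $k$ whose nonzero digits involve exactly the variables in $u$. We say that $k$ *belongs to* $\mathcal A_r$ if it involves only variables of $\mathcal A_r$.

A random linear map $g:\mathcal V\to\mathbb F_2^m$ defines a randomized digital net with $n=2^m$ points $X_z$, $z\in\mathbb F_2^m$. Digit $(j,a)$ of $X_z$ is $z\cdot g(e_{ja})+U_{ja}$, where the $U_{ja}$ are fair bits, independent of each other and of $g$. Each point is uniform, so the equal weight estimate is unbiased.

The average of $\mathrm{wal}_k$ over the net is $(-1)^{k\cdot U}1_{g(k)=0}$. These averages are uncorrelated, and so

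$$V(\hat I)=\sum_{k\ne0}p_k\hat f(k)^2,\qquad p_k=\Pr(g(k)=0).\tag{3}$$

For each group, let $S_r$ be a set of nonzero indices belonging to $\mathcal A_r$, and put $S=\bigcup_rS_r$. Our aim is to make $p_k=0$ on $S$ and $p_k\le1/(n-1)$ for every other $k\neq 0$.

## 3 Earlier methods

Scrambled $(0,m,s)$-nets have $\Gamma\le e$ [2], but their base must grow with the dimension. For scrambled Sobol' points, $\Gamma$ can grow exponentially with $d$. Owen and Pan [3] obtain $\Gamma=O(\log d)$ with Halton points, and Suzuki [4] obtains the same order by coarse scrambling of digital sequences. A uniformly random $g$ has $\Gamma=1$, but its variance is exactly that of Monte Carlo; see for example [5].

Overlapping groups have been treated without a worst case guarantee of this kind. Korobov lattices give every window the same projection [6]. Bounded overlap also underlies the finite-intersection weights of [7], for which randomized algorithms with optimal polynomial rates are known [8]. One simple device is to give the same net column to variables that never share a group. With independent digital shifts, the product of the first Walsh functions of two such variables has gain $n$.

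The greedy argument behind the Gilbert–Varshamov bound does give a guarantee. Suppose $|S_r|\le N$. Choose the $g(e_{ja})$ one at a time, uniformly among the values that put no element of $S$ in the kernel. At most $\Delta N$ values are excluded at each step, so

$$\Gamma\le \frac{n}{n-\Delta N}\qquad\text{if }\Delta N<n.$$

This is $1+O(1/n)$ only for bounded $N$, whereas (2) calls for $N$ proportional to $n$.

## 4 Penalized nets

### 4.1 Introduction

It is not enough to condition a uniform $g$ on avoiding $S$. Take the groups $\{1,2\}$ and $\{2,3\}$, and stratify each on a $q\times q$ grid, where $q=2^\ell$ and $q^2\le n$. Given $g$ on the digits of variable 2, the vectors $g(e_{11})$ and $g(e_{31})$ are independent and uniform outside the same subspace of size $q$. They agree with probability $1/(n-q)$.

We therefore penalize the indices that are harmed. Those penalties harm other indices in turn, and we must show that the process closes. The key fact is that each further disjoint group involved in the harm makes it smaller by a factor of order $n$.

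In Sections 4 and 5 we keep finitely many digits, so that $\mathcal V$ is finite. Each group is identified with its set of digits, and empty groups are dropped. We take the $S_r$ to be disjoint, by deleting duplicates, and we assume $n\ge4$.

### 4.2 The distribution

Choose penalties $t_k\in[0,1]$ for $k\neq0$ such that

$$\sum_{k:\,k_i=1}t_k\le n/2\quad\text{for every digit } i.\tag{4}$$

Let a random set $T$ contain each $k$ independently with probability $t_k$, and let $g$ be uniform and independent of $T$. Condition the pair $(g,T)$ on the event that $g(k)\ne0$ for all $k\in T$. Probabilities below refer to this conditional law.

The law of $g$ is then proportional to $\prod_{k\neq0}(1-t_k1_{g(k)=0})$. In particular, $t_k=1$ implies $p_k=0$. Given $g$, the indices outside its kernel enter $T$ independently with their original probabilities. For $a\in\mathbb F_2^m\setminus\{0\}$ put

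$$Z_a=\{k\in T:g(k)=a\}.$$

**Lemma 1** *Under (4), the conditioning event has positive probability and $p_k\le2/n$ for $k\neq0$. For linearly independent $J\subset\mathcal V$,*

$$\Pr(J\subseteq Z_a)\le\prod_{x\in J}\frac{2t_x}{n}.$$

Proof: Take an ordered set of $L$ digits, and fix $g(e_i)$ for all other digits. Let $W$ be the product of the factors $1-t_k1_{g(k)=0}$ over those $k$ that use a chosen digit. Sort these factors by the last chosen digit that $k$ uses.

The factors assigned to digit $i$ have product at least $1-\sum t_k1_{g(k)=0}$. By (4), its mean over a uniform $g(e_i)$ is at least $1/2$. Averaging over the digits in reverse order shows that $W$ has mean at least $2^{-L}$. Choosing all the digits proves the first claim.

Since $W\le1$, the conditional density of $g$ on the chosen digits is at most $2^L$ times the uniform one. Now choose $L=|J|$ digits on which $J$ is linearly independent. Any prescribed values of $g$ on $J$ have probability at most $(2/n)^{|J|}$. This bounds $p_k$. Including the probabilities of membership in $T$ gives the last claim. ∎

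The next lemma uses a switching argument. It is a linear analogue of the two-color cluster flip for antiferromagnetic Potts models [9].

**Lemma 2** *Assume (4). For $k\ne0$ let*

$$R_k=\sum_{a\ne0}\Pr\big(g(k)=0,\ k\in\operatorname{span}Z_a\big).$$

*Then $np_k-1\le R_k-t_k/2$.*

Proof: Fix $a\ne0$, and condition on $T$ and on $g$ modulo $\{0,a\}$. This determines $Z_a$, and $g$ is uniform among the lifts that equal $a$ on $Z_a$.

If $k\notin\operatorname{span}Z_a$, some linear functional $\lambda$ vanishes on $Z_a$ and has $\lambda(k)=1$. The map $g\mapsto g+\lambda(\cdot)a$ preserves the conditional law and exchanges the events $g(k)=0$ and $g(k)=a$. Hence

$$\Pr(g(k)=0,\ k\notin\operatorname{span}Z_a)=\Pr(g(k)=a,\ k\notin\operatorname{span}Z_a).$$

The event on the right implies $k\notin T$. Summing over $a$ gives

$$(n-1)p_k-R_k\le(1-p_k)(1-t_k).$$

Thus $np_k-1\le R_k-t_k(1-p_k)$, and $p_k\le1/2$ by Lemma 1. ∎

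## 5 Accuracy

We use two sets of parameters. Case A gives the better dependence on $\Delta$, and case B gives the exact LHS constant.

| Case | $\rho$ | $\alpha_0$ | $D$ | $\epsilon$ |
|---|---|---|---|---|
| A | 1 | 1 | $\Delta$ | $1/(500\Delta)$ |
| B | 3 | 4 | $\Delta^{17}$ | $1/(50000\Delta^{17})$ |

In both cases put $K=\Delta^\rho$ and $N=\epsilon n$, and assume $|S_r|\le N$.

### 5.1 Local words

Distance between groups is measured in their intersection graph. Two groups are *near* if their distance is at most $\rho$. Each group is near at most $K$ groups, and each digit lies in at most $\Delta$ groups.

A *word* $w$ is a nonempty finite sequence of group labels, called its letters. Its length is $|w|$. Let $\alpha(w)$ be the largest number of pairwise disjoint groups among its letters. The word is *local* if its letters form a connected set under nearness and $\alpha(w)\le\alpha_0$.

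The local words containing $r$ draw their letters from at most $D$ groups. In case A, every letter meets group $r$. In case B, take a maximal disjoint family of letters. It has at most four members, and every letter is within distance 1 of a member. The members are connected by steps of length at most 5. Any two letters are therefore within distance 17. In either case, at most $LD^{L-1}$ local words of length $L$ contain $r$.

Put $b_r=1_{S_r}/n$, a function on the additive group $\mathcal V$. Let $b_w$ be the convolution of the $b_r$ along $w$. Then

$$\|b_w\|_1\le\epsilon^{|w|},\qquad b_w(k)\le\epsilon^{|w|}N^{-a}\quad\text{for }1\le a\le\alpha(w).\tag{5}$$

For the second bound, the convolution over $a$ disjoint groups is at most $n^{-a}$ everywhere, because the sum determines the summands. Each remaining factor has $\ell^1$ norm at most $\epsilon$.

Define the power series $C(y)=\sum_{L\ge1}c_Ly^L$ by

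$$C=2y+4(e^C-1-C).\tag{6}$$

Its coefficients are nonnegative, and $c_1=2$. Iterating (6) from zero increases coefficientwise to $C$, and at $y=1/40$ every iterate is at most $1/10$. Hence $c_L\le4\cdot40^{L-1}$. Since $240D\epsilon\le1/2$,

$$\sum_{\text{local }w\ni r}c_{|w|}\epsilon^{|w|}6^{|w|}\le24\epsilon\sum_{L\ge1}L(240D\epsilon)^{L-1}\le96\epsilon.\tag{7}$$

### 5.2 Pieces and diagrams

The penalties are assembled from *pieces*. A piece $\pi$ consists of a word, of length $|\pi|$, a function $h_\pi\ge0$ on $\mathcal V$, and a *mass* $m_\pi\ge\|h_\pi\|_1$. The function vanishes on any index that uses a digit outside the groups of the word.

Each local word $w$ gives a *local piece*, with function $c_{|w|}b_w$ and mass $c_{|w|}\epsilon^{|w|}$. Let $h_0$ be the sum of these functions. Case B will add pieces of one more kind. With $h$ the sum over all pieces, set

$$t_k=\min\{1,\ nh(k)/2\}.\tag{8}$$

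Because $c_1=2$, we have $t_k=1$ on $S$.

A *diagram for $k\ne0$* is a linearly independent set $J$ with sum $k$, together with a piece $\pi(x)$ for each $x\in J$. Its *weight* is $\prod_{x\in J}h_{\pi(x)}(x)$. It is *proper* if $|J|\ge2$.

If $g(k)=0$ and $k\in\operatorname{span}Z_a$, then $k$ is the sum of at least two linearly independent elements of $Z_a$. So under (4), Lemma 1 gives

$$R_k\le n\times(\text{total weight of the proper diagrams for }k).\tag{9}$$

The *shape* of a diagram is its multiset of pieces. A shape with multiplicities $\nu_\pi$ has mass $\prod_\pi m_\pi^{\nu_\pi}/\nu_\pi!$. The diagrams for $k$ with this shape have total weight at most the convolution of its functions at $k$, divided by $\prod_\pi\nu_\pi!$. This gives two bounds.

- **(W1)** The diagrams of a given shape, for all $k$ together, weigh at most the mass of the shape.
- **(W2)** If the shape has only local pieces and its letters include $a$ disjoint groups, then its diagrams for any one $k$ weigh at most $N^{-a}$ times its mass.

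The second follows from (5).

Call a diagram *local* if all its pieces are local and their words concatenate to a local word. Equation (6) was chosen so that the penalties pay for these diagrams.

**Lemma 3** *The proper local diagrams for $k$ have total weight at most $h_0(k)/4$.*

Proof: Order the $j$ elements of a diagram, divide by $j!$, and drop the requirement of independence. Collect terms by the concatenated word $w$. The coefficient of $b_w(k)$ is at most the coefficient of $y^{|w|}$ in $\sum_{j\ge2}C^j/j!$. By (6), that is at most $c_{|w|}/4$. ∎

Two pieces are *adjacent* if a letter of one is near a letter of the other. This divides a shape into connected components, whose groups cover disjoint sets of digits.

In a diagram for $k$ of positive weight, the elements in one component sum to the restriction of $k$ to that component's digits. That sum is nonzero, by independence. Thus the components cover the support of $k$, and each of them meets it. We call a shape with these two properties *admissible for $k$*.

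The next bound is the usual tree estimate of cluster expansions, as in Kotecký and Preiss [10].

**Lemma 4** *Give the pieces any nonnegative masses for which*

$$\sum_{\pi\ni r}m_\pi e^{|\pi|}\le\frac1{2K}\quad\text{for every }r.\tag{10}$$

*Then the connected shapes containing a letter from a given set of at most $\Delta$ groups have total mass at most $1/2$. The shapes admissible for a given $k\neq0$ have total mass at most $1$.*

Proof: Let $F(\pi)$ be the total mass of the multisets that form a connected shape when $\pi$ is added. Bound it by summing over spanning trees rooted at $\pi$. The sum $F_j$ over trees of depth at most $j$ satisfies

$$F_0=1,\qquad F_{j+1}(\pi)=\exp\Big(\sum_{\pi'\text{ adjacent to }\pi}m_{\pi'}F_j(\pi')\Big).$$

At most $K|\pi|$ groups are near a letter of $\pi$. Induction using (10) gives $F_j(\pi)\le e^{|\pi|}$, and hence $F(\pi)\le e^{|\pi|}$. The connected shapes containing $r$ therefore have total mass at most $\sum_{\pi\ni r}m_\pi F(\pi)\le1/(2K)$. Since $\Delta\le K$, the first claim follows.

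List the components of an admissible shape by repeatedly taking the one that covers the first digit of $k$ not yet covered. Mass is multiplicative over components, and each choice has total mass at most $1/2$. The total is at most $\sum_{j\ge1}2^{-j}=1$. ∎

If the original masses satisfy (10), then (8) satisfies (4), because each digit lies in at most $\Delta\le K$ groups.

### 5.3 Worst case gain $1+O(1/n)$

**Proposition 1** *In case A, there is a random $g$ with $p_k=0$ on $S$ and $np_k\le1+(500\Delta)^2/n$ for all $k\neq0$.*

Proof: Use the local pieces alone. By (7), they satisfy (10). We may suppose $t_k<1$, so that $t_k/2=nh_0(k)/4$.

A diagram that is not local has two disjoint groups among its letters. By (W2) and Lemma 4, such diagrams for $k$ weigh at most $N^{-2}$ in total. Lemma 3 and (9) give $R_k\le t_k/2+n/N^2$. Lemma 2 completes the proof. ∎

### 5.4 Worst case gain $n/(n-1)$

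For the exact constant there is no room to spare at sums of two distant elements of $S$. We treat these separately, and give them very small penalties of their own.

Work in case B. A *clique* is a family of pairwise intersecting groups. Say that $k$ *splits* if $k=k_1+k_2$, where $k_1$ and $k_2$ are nonzero and are supported on two cliques at distance greater than 3 from each other.

The two parts are unique up to order. Indeed, a clique meeting the supports of both $k_1$ and $k_2$ would join the original cliques by a path of length at most 3. So each part of a second splitting lies within the support of $k_1$ or of $k_2$, and the two splittings coincide.

Let $\mathcal P$ be the set of indices that split with both parts in $S$.

**Proposition 2** *In case B, if $n\ge258\Delta^4\epsilon^{-3}$, there is a random $g$ with $p_k=0$ on $S$ and $p_k\le1/(n-1)$ for all $k\ne0$.*

Proof: Put

$$\tau=\frac{4\Delta}{N^3},\qquad\Lambda_1=128K,\qquad\Lambda_2=\frac1{32K\tau}.$$

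The hypothesis says that $N^3\ge258\Delta^4n^2$. It implies $\tau\le n^{-2}$ and $\Lambda_2\ge\Lambda_1$.

*Step 1: links.* Take a function $v\ge0$ supported on $\mathcal P$. For each unordered pair $r,r'$, restrict $v$ to the indices whose parts lie in $S_r$ and $S_{r'}$. This restriction defines a piece, called a *link*, with word $rr'$ and mass equal to its $\ell^1$ norm. Now $h=h_0+v$.

Call $v$ *small* if, for every $r$, the links containing $r$ have total mass at most $\tau$. For small $v$, condition (10) holds even after local masses are multiplied by $\Lambda_1$ and link masses by $\Lambda_2$. This is because

$$96\epsilon\Lambda_1\le\frac1{4K},\qquad e^2\tau\Lambda_2\le\frac1{4K}.\tag{11}$$

*Step 2: the choice of $v$.* For $k\in\mathcal P$, let $\Phi(v)(k)$ be four times the weight of the proper diagrams for $k$ that have connected shape and are not local. Put $\Phi(v)=0$ off $\mathcal P$. We show that $\Phi(v)$ is small whenever $v$ is.

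Fix $r$, and sum over the $k\in\mathcal P$ with a part in $S_r$. Every shape that contributes has a letter meeting group $r$.

First take the shapes with a link. They have at least two pieces, so the multiplication in (11) increases their mass by a factor of at least $\Lambda_1\Lambda_2$. By (W1) and Lemma 4, their contribution is at most

$$\frac{4}{2\Lambda_1\Lambda_2}=\frac\tau2.$$

Next take a shape without links, and let $w$ be its concatenated word. Each piece is connected under nearness, and so is the shape. Hence $w$ is connected. Since it is not local, $\alpha(w)\ge5$.

The other part of $k$ lies in some $S_{r'}$ with group $r'$ meeting a letter of $w$. At most $|w|\Delta N^2\le2^{|w|}\Delta N^2$ indices $k$ are therefore involved. Apply (W2) with $a=5$. Then apply Lemma 4 to the local masses multiplied by $2^{|\pi|}$, which (7) permits. The contribution is at most

$$4\cdot\Delta N^2\cdot N^{-5}\cdot\frac12=\frac\tau2.$$

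So $\Phi$ preserves smallness. It is a polynomial map with nonnegative coefficients, because a diagram has at most $\dim\mathcal V$ elements. Its iterates from zero increase to a small fixed point $v=\Phi(v)$. We use this $v$ in (8).

It remains to bound $p_k$ when $t_k<1$. In that case

$$t_k/2=n\big(h_0(k)+v(k)\big)/4.$$

*Step 3: indices in $\mathcal P$.* Let $k=k_1+k_2$ be the splitting. Since $k_1\in S$, we have $g(k_1)\ne0$. Thus $k_1\in\operatorname{span}Z_a$ is possible only for $a=g(k_1)$, and

$$\sum_{a\neq0}\Pr\big(g(k)=0,\ k_1\in\operatorname{span}Z_a\big)\le p_k.\tag{12}$$

The rest of $R_k$ is bounded as in (9), using only diagrams in which no subset of $J$ sums to $k_1$.

Such a diagram of positive weight has connected shape. To see this, note that $k_1$ belongs to a single group, so all groups meeting its support are near each other. At most one component can therefore meet the support of $k_1$. The same holds for $k_2$. If there were two components, the elements in one of them would sum to $k_1$.

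Lemma 3 and the definition of $\Phi$ now give

$$R_k\le p_k+n\big(h_0(k)+\Phi(v)(k)\big)/4=p_k+t_k/2.$$

By Lemma 2, $np_k-1\le p_k$, which is the required bound.

*Step 4: indices outside $\mathcal P$.* The diagrams for $k$ that are not local are of three kinds.

Those with a link weigh at most $1/\Lambda_2=128\Delta^4/N^3$, by (W1), (11) and Lemma 4. Those with no link and with three disjoint letters weigh at most $N^{-3}$, by (W2) and Lemma 4. Together these two kinds weigh at most $1/(2n^2)$.

In a remaining diagram, the concatenated word has $\alpha\le2$ and is not connected. Its letters form two cliques at distance greater than 3, so $k$ splits. Since the splitting is unique, these diagrams weigh at most $B(k_1)B(k_2)$. Here $B(x)$ is the weight of all diagrams for $x$, proper or not, that have no link and whose letters form a clique.

We bound $B(x)$ as in Lemma 3, with $e^C-1$ in place of $e^C-1-C$. The first coefficient of this series is 2, and coefficient $L$ is at most $5\cdot40^{L-1}$. At most $L\Delta^L$ words of length $L$ form a clique covering a given digit of $x$. Using (5) with $a=1$, and the disjointness of the $S_r$,

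$$nB(x)\le2\cdot1_S(x)+5\Delta\sum_{L\ge2}L(40\Delta\epsilon)^{L-1}\le2\cdot1_S(x)+\frac1{50}.$$

At least one of $k_1,k_2$ lies outside $S$, so $B(k_1)B(k_2)\le1/(2n^2)$.

Adding the local diagrams gives $R_k\le t_k/2+1/n$. By Lemma 2,

$$p_k\le\frac{n+1}{n^2}<\frac1{n-1}.\qquad∎$$

## 6 Infinite dimensional versions

### 6.1 Square integrable integrands

The groups may now be countably many, and each may be finite or infinite.

**Theorem 1** *Let $1\le d\le\infty$ and $n=2^m\ge2$, and let the groups have overlap at most $\Delta$. Let $S_r$ be any set of nonzero Walsh indices belonging to $\mathcal A_r$. Then there is a randomized digital net, unbiased and exact on every $\mathrm{wal}_k$ with $k\in S$, for which*

$$V(\hat I)\le\frac{\Gamma_0}{n}\sum_{k\notin S\cup\{0\}}\hat f(k)^2\qquad\text{for all }f\in L^2,$$

*in each of the following cases.*

*(a) Every $|S_r|\le n/(500\Delta)$, and $\Gamma_0=1+(500\Delta)^2/n$.*

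*(b) Every $|S_r|\le c_\Delta n$ with $c_\Delta=10^{-17}\Delta^{-55}$, and $\Gamma_0=n/(n-1)$.*

Proof: If $S$ is empty, take $g$ uniform. Otherwise $n\ge500$ in case (a). In case (b), $n\ge10^{17}\Delta^{55}$, which implies the hypothesis of Proposition 2.

Enumerate the digits. Apply Proposition 1 or 2 to the first $M$ of them, retaining the elements of $S$ supported there, and extend $g$ by zero.

The space of linear maps $\mathcal V\to\mathbb F_2^m$ is a countable product of finite sets. So the resulting laws have a weak subsequential limit as $M\to\infty$. Each event $g(k)=0$ depends on finitely many coordinates, and the bounds on $p_k$ pass to the limit. Equation (3) finishes the proof. ∎

### 6.2 Smooth interactions

For a nonzero index in one variable, let $a_1>a_2$ be the positions of its last two nonzero digits, with $a_2=0$ if there is only one. Put $\mu(k)=a_1+a_2$ and $\mu(0)=0$. In several variables, add these values. This is the order two weight of Dick [11].

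**Lemma 5** *If $\partial^uf_u\in L^2$, then $\sum_k2^{\mu(k)}\hat f_u(k)^2\le\|\partial^uf_u\|_2^2$.*

Proof: In one variable, write $k=k'+e_{a_1}$. Fine's formula [12] is

$$\int_0^x\mathrm{wal}_k=2^{-a_1-1}\Big(\mathrm{wal}_{k'}(x)-\sum_{j\ge1}2^{-j}\mathrm{wal}_{k+e_{a_1+j}}(x)\Big).$$

This primitive vanishes at both endpoints. Put $F=f'$. Integration by parts and the Cauchy–Schwarz inequality give

$$2^{\mu(k)}\hat f(k)^2\le2^{a_2-a_1-1}\Big(\hat F(k')^2+\sum_{j\ge1}2^{-j}\hat F(k+e_{a_1+j})^2\Big).$$

Sum over $k\ne0$. Each squared coefficient of $F$ receives a total factor $1/2$ from the first term and at most $1/8$ from the second.

Thus $F\mapsto(2^{\mu(k)/2}\hat f(k))_{k\neq0}$ has norm at most one. So does its tensor power over the variables of $u$. ∎

**Theorem 2** *Suppose that the groups have size at most $s$ and overlap at most $\Delta$. For every $n=2^m\ge2$, there is a randomized digital net satisfying both (1) and (2), with $C_{s,\Delta}$ depending only on $s$ and $\Delta$.*

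Proof: In one variable, at most $2^{\nu/2}$ indices have $\mu(k)=\nu$. So at most $4(M+1)^{s-1}2^{M/2}$ indices belonging to one group have $\mu(k)\le M$.

Take the largest integer $M\ge0$ for which this bound is at most $c_\Delta n$, or $M=0$ if there is none. Then

$$2^{-M}\le C_{s,\Delta}\,n^{-2}(\log n)^{2(s-1)}.$$

Apply Theorem 1(b), with $S_r$ consisting of the nonzero indices belonging to $\mathcal A_r$ that have $\mu(k)\le M$. For $u\in\mathcal U$, Lemma 5 bounds the sum of the remaining squared coefficients of $f_u$ by $2^{-M}\|\partial^uf_u\|_2^2$. ∎

## 7 Lower bounds

Sections 7.1 and 7.2 apply to all $n$ point rules, including biased rules and rules with negative weights.

### 7.1 The constant and the overlap

The following is a weighted form of the rank argument behind Welch's bound [13].

**Lemma 6** *Let $\phi_1,\dots,\phi_q$ be distinct Walsh functions forming a group under multiplication, with $q<n$. Let $\psi_1,\dots,\psi_M$ be distinct Walsh functions outside that group. If every nonconstant $\phi_a$ and every $\phi_a\psi_i$ has gain at most $\eta\le1$, then*

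$$\Gamma\ge1+\frac{q(1-\eta)^2}{n-q+(q-1)\eta}-\frac nM.$$

Proof: For $\theta\ge0$, let $F$ and $F'$ range over the functions $\sqrt\theta\,\phi_a$ and $\psi_i/\sqrt M$. The symmetric matrix with entries $\hat I(FF')$ has rank at most $n$ and trace $q\theta+1$. Its squared entries therefore sum to at least $(q\theta+1)^2/n$. Taking expectations,

$$\frac{(q\theta+1)^2}{n}\le\theta^2\Big(q+\frac{q(q-1)\eta}n\Big)+\frac{2q\theta\eta}n+\frac1M+\frac\Gamma n.$$

Now put $\theta=(1-\eta)/(n-q+(q-1)\eta)$. ∎

Taking $q=1$ and $\eta=0$ shows that *a rule exact on infinitely many Walsh functions has $\Gamma\ge n/(n-1)$.* The constant in Theorem 1(b) is therefore optimal whenever $S$ is infinite.

**Definition 1** *For a sequence of rules with $n=2,4,8,\dots$, let $\eta_n(\ell)$ be the supremum of $\gamma(\mathrm{wal}_k)$ over the nonzero $k$ that belong to some group and use only the first $\ell$ digits of each variable. The sequence removes the groups if $\eta_n(\ell)\to0$ for every $\ell$.*

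LSS with scrambled nets of bounded $t$ removes any partition into groups of bounded size, in this sense.

**Theorem 3** *For a family of distinct groups of bounded size, the following are equivalent.*

*(i) The overlap is bounded.*

*(ii) Some sequence of rules removes the groups and has $\Gamma\le n/(n-1)$.*

*(iii) Some sequence of rules removes the groups and has $\Gamma\le1+O(1/n)$.*

Proof: Let $s$ bound the group sizes. Each group has fewer than $2^{s\ell}$ indices of the kind in Definition 1. Theorem 1(b), with $\ell$ growing slowly with $n$, shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Since the groups have bounded size, there are variables lying in arbitrarily many of them. Since the groups are distinct, for each $M$ some variable $X^j$ shares a group with each of $M$ other variables.

Apply Lemma 6 to the $q=2^\ell$ Walsh functions of the first $\ell$ digits of $X^j$, and to the first nonconstant Walsh functions of those other variables. Let $M\to\infty$. Any sequence that removes the groups then has, for large $n$,

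$$n(\Gamma-1)\ge2^\ell(1-\eta_n(\ell))^2.$$

As $\ell$ is arbitrary, $n(\Gamma-1)\to\infty$, and (iii) fails. ∎

### 7.2 The number of functions and the rate

Divide the cube into $M$ cells of equal volume. At most $n$ cells receive weight, and their weights sum to one. The squared cell weights therefore sum to at least $1/n$. By Parseval's identity, an orthonormal basis $\xi_1,\dots,\xi_{M-1}$ of the mean zero step functions satisfies

$$\sum_{i=1}^{M-1}\gamma(\xi_i)\ge M-n.\tag{13}$$

This shows that the order $n/\Delta$ in Theorem 1(a) cannot be increased.

**Proposition 3** *For $n\ge\Delta\ge2$, there are groups with overlap $\Delta$ and sets with $|S_r|<4n/\Delta$ such that every rule exact on $S$ has $\Gamma\ge1+\Delta2^{-\Delta-1}$.*

Proof: Choose $q=2^\ell$ with $2n/\Delta\le q<4n/\Delta$. Use the groups $\{1,j\}$ for $2\le j\le\Delta+1$. In each group, prescribe the $q$ indices that use the first digit of $X^j$ together with any subset of the first $\ell$ digits of $X^1$.

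These digits define $M=q2^\Delta$ cells. By (13),

$$\Gamma(M-q\Delta)\ge M-n\ge M-q\Delta/2.$$

Hence $\Gamma\ge1+q\Delta/(2M)$. ∎

Next we show that even a single group admits no better rate than (2).

**Proposition 4** *Fix a set $u$ of $s$ variables. There is $c_s>0$ such that, for all large $n$, every rule with $\Gamma\le n/(n-1)$ has a smooth nonzero integrand $f=f_u$ with*

$$E(\hat I-I)^2\ge c_s\,n^{-3}(\log n)^{2(s-1)}\|\partial^uf\|_2^2.$$

Proof: On mean zero functions of $X^u$, define the quadratic form

$$A(f)=\frac n{n-1}\|f\|_2^2-nE\,\hat I(f)^2.$$

It satisfies $0\le A(f)\le2\|f\|_2^2$.

Let $P$ average over the grid with $q=\lfloor n^{2/s}\rfloor$ cells per axis. This grid has $M\le n^2$ cells. By (13), the trace of $A$ on its mean zero step functions is at most $(M-1)/(n-1)+n-1\le2n$.

Consider the orthonormal functions

$$f_\kappa=\prod_{j\in u}\sqrt2\cos(\pi\kappa_jX^j),\qquad1\le\kappa_j\le\frac q{8\sqrt s},\qquad\prod_j\kappa_j\le Y.$$

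For $Y=C_sn/(\log n)^{s-1}$ with $C_s$ large enough, there are at least $32n$ of them when $n$ is large. This is clear if $s=1$. If $s>1$, let $s-1$ of the frequencies range between $Y^{1/s-1/(2s(s-1))}$ and $Y^{1/s}$. The product constraint bounds the last frequency by a number between $Y^{1/s}$ and $Y^{3/(2s)}=o(q)$. Summing gives at least a constant multiple of $Y(\log Y)^{s-1}$ choices.

Bessel's inequality gives $\sum_\kappa A(Pf_\kappa)\le2n$. So one of these functions has $A(Pf_\kappa)\le1/16$. The Poincaré inequality on the cells gives

$$\|f_\kappa-Pf_\kappa\|_2^2\le\sum_j\kappa_j^2/q^2\le1/64.$$

Therefore $A(f_\kappa)^{1/2}\le1/4+\sqrt2/8<1/2$, and $nE\,\hat I(f_\kappa)^2\ge3/4$. Finally, $\|\partial^uf_\kappa\|_2^2\le\pi^{2s}Y^2$. ∎

### 7.3 Exact Latin margins

One feature of LHS has to be given up. Suppose that an equal weight rule with $n=2^m$ points has one value of $X^1$ in each interval $[i/n,(i+1)/n)$. Let $\phi$ range over the first $n$ Walsh functions of $X^1$, and let $\psi$ be the first nonconstant Walsh function of $X^2$.

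The values $\phi(X_i)$ form a Hadamard matrix, so $\sum_\phi\hat I(\phi\psi)^2=1$. These $n$ gains thus sum to $n$. If $q<n$ of them are at most $\eta$, then $\Gamma\ge(n-q\eta)/(n-q)$.

It follows that rules with such a margin cannot remove the group $\{1,2\}$ while keeping $\Gamma=1+O(1/n)$.

## 8 Conclusions

The partition in LSS can be replaced by any family of groups with bounded overlap, and the worst case cost can still be held to one observation. For groups of bounded size, no wider class of families can be removed at that cost. On smooth within-group terms, the resulting rate is the best that this guarantee allows, even for a single group.

These are statements about what is attainable. The constants are far too large for practice, the sample size is a power of two, and the nets are obtained by conditioning and compactness, with no efficient sampler. The order $n/\Delta$ of the number of functions per group is sharp for $\Gamma=1+O(1/n)$. For the exact constant $n/(n-1)$, the best power of $\Delta$ remains open.

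## References

[1] A. B. Owen. Latin supercube sampling for very high-dimensional simulations. *ACM Transactions on Modeling and Computer Simulation*, 8:71–102, 1998.

[2] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34:1884–1910, 1997.

[3] A. B. Owen and Z. Pan. Gain coefficients for scrambled Halton points. arXiv:2308.08035, 2023.

[4] K. Suzuki. Coarse scrambling for Sobol' and Niederreiter sequences. arXiv:2510.02111, 2025.

[5] T. Goda, Y. Liu, and R. Tempone. Quasi-Monte Carlo with a Hankel random digital net. arXiv:2604.24105, 2026.

[6] P. L'Ecuyer and C. Lemieux. Variance reduction via lattice rules. *Management Science*, 46:1214–1235, 2000.

[7] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski. Liberating the dimension. *Journal of Complexity*, 26:422–454, 2010.

[8] J. Dick and M. Gnewuch. Optimal randomized changing dimension algorithms for infinite-dimensional integration on function spaces with ANOVA-type decomposition. arXiv:1306.2821, 2013.

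[9] J.-S. Wang, R. H. Swendsen, and R. Kotecký. Antiferromagnetic Potts models. *Physical Review Letters*, 63:109–112, 1989.

[10] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103:491–498, 1986.

[11] J. Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM Journal on Numerical Analysis*, 46:1519–1553, 2008.

[12] N. J. Fine. On the Walsh functions. *Transactions of the American Mathematical Society*, 65:372–414, 1949.

[13] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.
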